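# Shuffling in Mutual Information Neural Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mutual Information Neural Estimator (MINE) is commonly run by shuffling each minibatch to imitate the product of the marginals. We ask what its minibatch objective then measures, and find that the answer is decided by the fixed points of the shuffle. Under a negative-moment condition, the optimum is consistent as the batch grows exactly when the density ratio is bounded (derangements), exactly when it is in weak $L^2$ (the uniform shuffle), and always (two half-batches shuffled separately). In the inconsistent cases it is infinite at every batch size. For $d$ independent coordinates we determine, including the constant, the batch size at which it becomes finite. For Gaussians with mutual information $I$, this size has order $e^{2I}/\sqrt d$ under the uniform shuffle and is $e^{I-\Theta(\sqrt d)}$ with two halves.

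## 1 Introduction

The mutual information of two random variables $X$ and $Z$ compares their joint law $P$ with the product $Q=P_X\otimes P_Z$ of their marginals:
$$I=\mathbb E_P[\log r],\qquad r=\frac{dP}{dQ}.$$
MINE (Belghazi et al., 2018) estimates it by maximizing the Donsker–Varadhan bound over a neural network. The bound involves an expectation under $Q$. Its authors allow this expectation to be estimated either from samples of the marginals or by shuffling a batch of joint samples.

The resulting estimate is known to be delicate. On a minibatch it is in general neither an upper nor a lower bound (Poole et al., 2019). Its variance at the ideal statistics network grows exponentially with $I$ (Song & Ermon, 2020a), and no distribution-free method can certify more than logarithmically many nats from a sample (McAllester & Stratos, 2020). These results do not determine the *maximum* of the minibatch objective, which is what training on that objective seeks. Nor do they distinguish one shuffle from another.

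There might seem to be little to distinguish. A uniform permutation of $b$ samples leaves one pair intact on average, a contamination of order $1/b$. In this paper we show that this pair decides whether the maximum is finite, and that the uniform shuffle is the critical case. Our contributions are the following:

- We prove that the maximum is either infinite or at most $\log b$. When it is finite, we bound its distance from $I$ with no restriction on the size or range of the network.
- We give necessary and sufficient conditions for its consistency under derangements, the uniform shuffle and block shuffles.
- We locate the critical batch size. In high dimension it is governed by the Rényi information of order two for the uniform shuffle, and by Shannon's information for two or more blocks.

## 2 Background

### 2.1 Mutual information and its dual representation

Throughout, $X$ and $Z$ take values in Euclidean spaces and $I<\infty$, so that $\log r\in L^1(P)$. For probability measures $P$ and $M$, the representation of Donsker & Varadhan (1983) reads
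$$D_{KL}(P\,\|\,M)=\sup_T\ \mathbb E_P[T]-\log\mathbb E_M[e^T],\tag{1}$$
where $T$ ranges over bounded measurable functions. Taking $M=Q$ gives $I$. We also use the Rényi information $D_2=\log\mathbb E_Q[r^2]$, which is at least $I$.

### 2.2 Fixed points of random permutations

Let $F$ count the fixed points of a uniform permutation of $n\ge2$ objects. Then $\mathbb E\binom Fj=1/j!$ for $j\le n$, and hence
$$\mathbb E(1-p)^F=\sum_{j=0}^n\frac{(-p)^j}{j!},\qquad 0\le p\le1.\tag{2}$$
In particular $\mathbb EF=1$ and $\Pr(F=0)\ge1/3$. The expected number of objects in cycles of length two is also $1$.

## 3 The Shuffled Information Measure

In this section we define the quantity that minibatch MINE maximizes, and study its consistency and the batch size it requires.

### 3.1 Method

Draw $(X_1,Z_1),\dots,(X_b,Z_b)$ independently from $P$, with $b\ge2$, and an independent random permutation $\sigma$ of $\{1,\dots,b\}$. The *negative pairs* are $Y_i=(X_i,Z_{\sigma(i)})$. Given $\sigma$, the pair $Y_i$ has law $P$ if $\sigma(i)=i$ and law $Q$ otherwise. From now on $F$ is the number of fixed points of $\sigma$.

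**Definition 3.1 (Shuffled information measure).** With $T$ bounded and measurable, set
$$J_b(T)=\mathbb E_P[T]-\mathbb E\log\Big(\frac1b\sum_{i=1}^be^{T(Y_i)}\Big),\qquad I_b=\sup_TJ_b(T).$$

Thus $J_b(T)$ is the expected minibatch estimate. It is also the function that stochastic gradient ascent climbs when no gradient correction is applied. It is Lipschitz on $L^1(P+Q)$, where sigmoid networks are dense (Hornik, 1991), so $I_b$ is also the supremum over such networks.

We compare three kinds of law for $\sigma$. All require the same number of network evaluations.

- A *derangement* is any law with $F=0$, such as a cyclic shift.
- The *$k$-block shuffle*, for $b\ge2k$, cuts the batch into $k$ blocks of sizes $\lfloor b/k\rfloor$ or $\lceil b/k\rceil$. It permutes each block uniformly and independently. The case $k=1$ is the *uniform shuffle*.
- The *pinned shuffle* fixes the last index and permutes the others uniformly.

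In every case the logarithm in $J_b$ is taken once, over the whole batch.

### 3.2 The role of the fixed points

Let $m(A)$ be the probability that no negative pair falls in a measurable set $A$. We call $A$ *undersampled* if
$$m(A)>1-P(A),$$
that is, if all the negative pairs together are less likely to visit $A$ than one positive pair is. Raising $T$ on such a set increases the objective indefinitely.

The following heuristic explains our results. Write $p=P(A)$ and $q=Q(A)$. Under the $k$-block shuffle $F$ is nearly Poisson with mean $k$, so one expects $m(A)\approx e^{-kp-bq}$. The set should then be undersampled when $b<\phi_k(p)/q$, where
$$\phi_\lambda(p)=-\log(1-p)-\lambda p.$$
For small $p$ we have $\phi_0(p)\approx p$ and $\phi_1(p)\approx p^2/2$. For $\lambda>1$, the function $\phi_\lambda$ is negative up to the positive root $p_\lambda$ of
$$1-p=e^{-\lambda p}.$$
This root is the survival probability of a branching process with Poisson$(\lambda)$ offspring. Derangements, the uniform shuffle and shuffles with $k\ge2$ blocks correspond to its subcritical, critical and supercritical phases.

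**Related works.** The closest study of shuffling is by Letizia et al. (2024). For $f$-divergence objectives, they show that fixed points cap the estimate at $\log b$, and they recommend derangements. Those objectives are additive over the negative pairs. They therefore see only a mixture of $P$ and $Q$, and yield a skew divergence (see also Lee & Shin, 2022). The logarithm in $J_b$ makes the joint law of the negative pairs matter, and fixed points become useful. Contrastive objectives place positive pairs inside the logarithm by design (van den Oord et al., 2018; Song & Ermon, 2020b), and the pinned shuffle borrows that device. Absence of undersampled sets is the selection condition of Artstein (1983). For i.i.d. candidates it is the inequality of Border (1991).

### 3.3 Theoretical properties

Proofs are given in the Appendix.

#### 3.3.1 Consistency

**Definition 3.2 (Batch consistency).** A shuffling scheme is *consistent* for $P$ if $I_b\to I$ as $b\to\infty$.

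There are two questions to settle: whether $I_b$ is finite, and whether a finite value is accurate. The first reduces to a question about sets.

**Lemma 1 (finiteness).** *If some set is undersampled, then $I_b=\infty$. Otherwise $I_b\le\log b$.*

The second lemma shows that, for large batches, divergence is the only possible failure.

**Lemma 2 (accuracy).** *Let $\sigma$ have any law with $\mathbb EF\le k$, where $k\ge1$. Then*
$$I_b\ge I-\mathbb E_P\log(1+kr/b).$$
*Let $\epsilon,\eta\in(0,1/4]$ satisfy $P\big(r>\epsilon^2\eta^2b/(6k)\big)\le\epsilon\eta$. If $I_b<\infty$, then*
$$I_b\le I+3\epsilon+2\eta\log(eb/\eta).$$

To control sets of probability close to one, we use the condition
$$\mathbb E_Q[r^{-\gamma}]<\infty\quad\text{for some }\gamma>0.\tag{N}$$
It does not restrict the large values of $r$. Section 5.3 shows that it cannot simply be dropped.

**Theorem 1.** *Assume* (N).

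1. *Derangements are consistent if and only if $r$ is essentially bounded.*
2. *The uniform shuffle is consistent if and only if $\sup_{t>0}t^2Q(r>t)<\infty$.*
3. *The $k$-block shuffle is consistent for every $k\ge2$.*

*If the condition in 1 or 2 fails, then $I_b=\infty$ for every $b\ge2$. The pinned shuffle is consistent even without* (N).

*In all the consistent cases, if $J_b(T_b)\to I$, then $T_b-c_b\to\log r$ in $P$-probability for some constants $c_b$.*

#### 3.3.2 Batch complexity

We next ask how large the batch must be. All suprema over sets are taken over measurable $A$ with $Q(A)>0$. Fix a cutoff $a\in(0,1)$ and define
$$\beta(\lambda)=\sup_{P(A)\le a}\frac{\phi_\lambda(P(A))_+}{Q(A)}.$$
Let $\ell$ be the least number in $[1,\infty)$ such that $Q(A^c)^\ell\le P(A^c)$ whenever $P(A)>a$, and put $\ell=\infty$ if there is none. Condition (N) makes $\ell$ finite.

**Theorem 2.** *There is a constant $C$, depending only on $k$ and $a$, with the following property. For the $k$-block shuffle, with $b\ge C$ and $\delta=C(k-1)/b$:*

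1. *If $\beta(k+\delta)>b+C\sqrt b$, then $I_b=\infty$.*
2. *If $\beta(k-\delta)\le b-C\sqrt b$ and $b\ge3\ell$, then $I_b<\infty$.*

For the uniform shuffle $\delta=0$. Whenever $\beta(1)$ is large and exceeds $3\ell$, the transition therefore occurs at $b=\beta(1)+O(\sqrt{\beta(1)})$, uniformly over distributions.

## 4 Comparisons in high dimension

Let $(X,Z)$ consist of $d$ independent copies of a pair with law $P_1$, product of marginals $Q_1$ and density ratio $r_1$. Then $I$ and $D_2$ are proportional to $d$. Assume that $\log r_1$ is non-lattice and that $\mathbb E_{Q_1}[r_1^{2+\gamma}+r_1^{-\gamma}]<\infty$ for some $\gamma>0$.

Let $V$ and $\mu_3$ be the variance and third central moment of $\log r_1$ under $P_1$. Let $v$ be its variance under the probability measure proportional to $r_1^2\,dQ_1$. With $\Phi$ the standard normal distribution function and $z_k=\Phi^{-1}(p_k)$, put
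$$b_1^*=\frac{e^{D_2}}{\sqrt{2\pi vd}},$$
$$b_k^*=\Big(\frac1{1-p_k}-k\Big)\exp\Big(I-z_k\sqrt{Vd}+\frac{\mu_3}{6V}(z_k^2-1)-1\Big),\qquad k\ge2.$$

**Theorem 3.** *Fix $k\ge1$ and $\alpha\in(0,1)$. For all large $d$, the $k$-block shuffle satisfies*
$$I_b=\infty\ \text{ if }\ 2k\le b\le(1-\alpha)b_k^*,\qquad I_b<\infty\ \text{ if }\ b\ge(1+\alpha)b_k^*.$$
*Moreover $I_b-I\to0$ as $d\to\infty$, uniformly over $b\ge\max\{(1+\alpha)b_k^*,\ \exp(I+d^{2/3})\}$.*

Since $D_2-I$ grows linearly in $d$, the uniform shuffle passes directly from $+\infty$ to $I+o(1)$ near $b_1^*$. With two blocks, a batch of size $e^{(1+o(1))I}$ already gives $I+o(1)$. By Lemma 1, no law of $\sigma$ can do this with a smaller exponent.

## 5 Applications

### 5.1 Correlated Gaussians

Consider the benchmark of Belghazi et al. (2018): standard Gaussian vectors with componentwise correlation $\rho$, where $0<|\rho|<1$. Under $P_1$ we can write $\log r_1=I/d+\frac\rho2(\xi_1^2-\xi_2^2)$, with $\xi_1,\xi_2$ independent standard normal variables. Hence
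$$\mathbb E_{P_1}[r_1^s]=(1-\rho^2)^{-s/2}(1-\rho^2s^2)^{-1/2},\qquad |s|<1/|\rho|.$$
The assumptions of Theorem 3 hold, with $D_2=2I$, $V=\rho^2$, $\mu_3=0$ and $v=\rho^2(1+\rho^2)/(1-\rho^2)^2$. The ratio $r$ is unbounded. Table 1 collects the consequences.

| Scheme | Batch size at which $I_b$ becomes finite |
|---|---|
| Derangement | never |
| Uniform shuffle | $\sim\dfrac{1-\rho^2}{\sqrt{2\pi\rho^2(1+\rho^2)d}}\;e^{2I}$ |
| Two blocks | $\sim c\,\exp\big(I-z_2\sqrt{\rho^2d}\big)$, with $c\approx1.07$ and $z_2\approx0.83$ |
| Pinned shuffle | always finite |

*Table 1. Critical batch sizes for correlated Gaussians as $d\to\infty$.*

### 5.2 Heavy-tailed density ratios

**Singular noise.** Let $X$ be uniform on $[0,1)$ and $Z=X+N \bmod 1$. The independent noise $N$ has density $(1-s)n^{-s}$ on $(0,1)$, with $0<s<1$. Then $r\ge1-s$, so (N) holds, and $Q(r>t)=((1-s)/t)^{1/s}$ for $t\ge1-s$. The uniform shuffle is consistent exactly when $s\le1/2$.

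Here $I=\log(1-s)+s/(1-s)$. At $s=0.6$ this is only about $0.58$ nats. The uniform shuffle nevertheless gives $I_b=\infty$ at every batch size, while two blocks are consistent.

**Student distributions.** Let $(X,Z)$ be a spherical bivariate Student vector with $\nu$ degrees of freedom. Let $u\le w$ be the numbers $1+|x|$ and $1+|z|$ in increasing order. Then $r\asymp u^{\nu+1}/w$, which lies between $1/w$ and $u^\nu$. This gives (N) for $\gamma<\nu$, and $Q(r>t)=O(t^{-2})$. The uniform shuffle is therefore consistent.

Each square $[2^j,2^{j+1}]^2$ contributes at least a fixed positive amount to $\mathbb E_Q[r^2]$, so $D_2=\infty$. The difference between $L^2$ and weak $L^2$ thus matters for a standard family.

**Related works.** The second moment of $r$ also controls the variance at the fixed function $T=\log r$ with independent negative pairs (Song & Ermon, 2020a). The Student example shows that our criterion is not finiteness of that variance. Chatterjee & Diaconis (2018) identify the exponential of the KL divergence as the sample size needed for importance sampling of a fixed function. Our proof of Lemma 2 uses their idea of truncating the density ratio before bounding the variance.

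### 5.3 Deterministic dependence

Let $X=Z$ be uniform on at least three letters, so that (N) fails. Under a derangement or a block shuffle, there is positive probability that $F=0$ and the letters properly colour the cycles of $\sigma$. On that event no negative pair lies on the diagonal, which has $P$-measure one. Hence $I_b=\infty$ for every $b$. The pinned shuffle remains consistent. Choi & Lee (2022) observed diverging MINE estimates on this distribution in experiments.

## 6 Conclusion

We studied the maximum of the minibatch MINE objective when negative pairs are obtained by shuffling. Its finiteness is governed by the fixed points of the permutation, and the usual uniform shuffle is critical. In high dimension that shuffle needs batches exponential in the Rényi information of order two. Shuffling two halves separately replaces this by Shannon's information at no extra cost.

These results concern the expected objective on fresh batches. They do not describe finite training runs or the moving-average gradient of Belghazi et al. (2018). An undersampled set can have very small probability, and the objective may then grow slowly along the corresponding direction.

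## A Appendix

This Appendix states the classical results we use and proves the statements of the main text.

### A.1 Classical results

**Poisson approximation** (Arratia et al., 1989, Theorem 1). Let $\xi_i$ be finitely many Bernoulli variables. Suppose each $\xi_i$ is independent of the family $(\xi_j)_{j\notin N_i}$, where $i\in N_i$. Then
$$\Big|\Pr\Big(\sum_i\xi_i=0\Big)-e^{-\sum_i\mathbb E\xi_i}\Big|\le\sum_i\sum_{j\in N_i}\mathbb E\xi_i\,\mathbb E\xi_j+\sum_i\sum_{j\in N_i\setminus\{i\}}\mathbb E[\xi_i\xi_j].\tag{3}$$

For the next two results, let $S_d$ be a sum of $d$ i.i.d. centred non-lattice variables of variance $s^2\in(0,\infty)$.

**Local limit theorem** (Stone, 1965). For each $h>0$, uniformly in $x$,
$$\sqrt{2\pi s^2d}\ \Pr(x\le S_d<x+h)=h\,e^{-x^2/(2s^2d)}+o(1).\tag{4}$$

**Edgeworth expansion** (Feller, 1971, XVI.4, Theorem 1). If the third moment $\mu_3$ exists, then uniformly in $x$,
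$$\Pr(S_d\le xs\sqrt d)=\Phi(x)+\frac{\mu_3(1-x^2)}{6s^3\sqrt d}\Phi'(x)+o(d^{-1/2}).\tag{5}$$

### A.2 Finiteness and accuracy

For a bounded function $T$, write $\Lambda=\log\big(\frac1b\sum_ie^{T(Y_i)}\big)$. Then
$$\max_iT(Y_i)-\log b\le\Lambda\le\max_iT(Y_i).\tag{6}$$

**Proof of Lemma 1.** For $t>0$, (6) gives $J_b(t1_A)\ge t\,(P(A)-1+m(A))$. This tends to infinity with $t$ if $A$ is undersampled.

If no set is undersampled, apply this to the level sets of $T$. We get $\Pr(\max_iT(Y_i)>t)\ge P(T>t)$ for all real $t$. By (6),
$$\Lambda\ \text{ stochastically dominates }\ T(X_1,Z_1)-\log b.\tag{7}$$
Taking expectations gives $J_b(T)\le\log b$. ∎

**Proof of Lemma 2.** The average law of the $Y_i$ is $M=\omega P+(1-\omega)Q$, with $\omega=\mathbb EF/b\le k/b$. By Jensen's inequality, $\mathbb E\Lambda\le\log\mathbb E_M[e^T]$. By (1),
$$I_b\ge D_{KL}(P\|M)=I-\mathbb E_P\log(1-\omega+\omega r)\ge I-\mathbb E_P\log(1+kr/b).$$

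For the upper bound, fix $T$ and put $U=T-\log r$. Let $u$ and $u_T$ be the quantile functions of $U$ and $T$ under $P$, and let $u_\Lambda$ be that of $\Lambda$. We bound $\mathbb E\Lambda=\int_0^1u_\Lambda$ from below, treating the middle and the ends of $(0,1)$ separately.

*The middle.* Set $u^*=u(1-\eta)$ and $t=\epsilon^2\eta^2b/(6k)$. Define
$$w=e^{\min(U-u^*,\,0)},\qquad f=r\,w\,1_{\{r\le t\}},$$
with $f=0$ where $r=0$. Then $0\le f\le t$ and $f\le e^{T-u^*}$. Since $P(U\ge u^*)\ge\eta$, we have $\bar w:=\mathbb E_P[w]\ge\eta$. The hypothesis on $P(r>t)$ now gives
$$\bar f:=\mathbb E_Q[f]\ge\bar w-\epsilon\eta\ge(1-\epsilon)\bar w\ge\tfrac34\eta.$$

Let $\hat f=\frac1b\sum_{i:\sigma(i)\ne i}f(Y_i)$. Given $\sigma$, its mean is $(1-F/b)\bar f$. Each term shares a sample with at most two others, so its conditional variance is at most $3\mathbb E_Q[f^2]/b\le3t\bar f/b$. Using $\bar f\le t$ and $\mathbb E(F/b)^2\le k/b$, we get
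$$\mathbb E(\hat f-\bar f)^2\le\frac{(3+k)t\bar f}b\le\frac{4kt\bar f}b.$$
Chebyshev's inequality yields
$$\Pr\big(\hat f<(1-\epsilon)\bar f\big)\le\frac{4kt}{b\epsilon^2\bar f}\le\eta.$$
As $\Lambda\ge u^*+\log\hat f$, it follows that $u_\Lambda\ge u^*+\log\bar w+2\log(1-\epsilon)$ on $(\eta,1)$.

Define
$$c=\log\Big(\frac1{1-2\eta}\int_\eta^{1-\eta}e^u\Big),\qquad\Gamma=\int_\eta^{1-\eta}\big(e^{u-c}-1-(u-c)\big)\ge0.$$
Then $(1-2\eta)c=\int_\eta^{1-\eta}u+\Gamma$, and $e^{u^*}\bar w=\int_0^1e^{\min(u,u^*)}\ge(1-2\eta)e^c$. We also have $(1-2\eta)\log(1-2\eta)\ge-2\eta$ and $2\log(1-\epsilon)\ge-3\epsilon$. Therefore
$$\int_\eta^{1-\eta}u_\Lambda\ge\int_\eta^{1-\eta}u+\Gamma-2\eta-3\epsilon.\tag{8}$$

*The ends.* Since $I_b<\infty$, no set is undersampled, and (7) gives $u_\Lambda\ge u_T-\log b$. Let $g$ take values in $[0,1]$ with $\mathbb E_P[g]=\eta$. Jensen's inequality and $\mathbb E_P[1/r]\le1$ give
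$$\mathbb E_P[gU]-\mathbb E_P[gT]=\mathbb E_P[g\log(1/r)]\le\eta\log(1/\eta).$$
The minimum and maximum of $\mathbb E_P[gT]$ over such $g$ are $\int_0^\eta u_T$ and $\int_{1-\eta}^1u_T$, and likewise for $U$. For either end interval $E=(0,\eta)$ or $E=(1-\eta,1)$, we conclude that
$$\int_Eu_\Lambda\ge\int_Eu-\eta\log(b/\eta).$$

Add these two inequalities to (8) and use $\int_0^1u=\mathbb E_P[T]-I$. This gives
$$J_b(T)\le I+3\epsilon+2\eta\log(eb/\eta)-\Gamma,\tag{9}$$
which proves the lemma. ∎

### A.3 Batch complexity proof

We first treat sets of large probability.

**Lemma 3.** *Let $\sigma$ have any law. If $l\ge1$, $Q(A^c)^l\le P(A^c)$ and $b\ge3l$, then $A$ is not undersampled.*

*Proof.* Condition on $\sigma$. A cycle of length $n\ge2$ contains $\lfloor n/2\rfloor\ge n/3$ negative pairs built from disjoint samples. Together with the fixed points, this gives at least $b/3$ independent negative pairs. Each avoids $A$ with probability $Q(A^c)$ or $P(A^c)$, and both are at most $P(A^c)^{1/l}$. Hence $m(A)\le P(A^c)^{b/(3l)}\le P(A^c)$. ∎

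In the rest of this subsection $\sigma$ is the $k$-block shuffle and $G(p)=\mathbb E(1-p)^F$. Given $\sigma$, the intact pairs all avoid $A$ with probability $(1-P(A))^F$. A union bound over the other pairs gives
$$G(P(A))-b\,Q(A)\le m(A)\le G(P(A)).\tag{10}$$
The next lemma sharpens this. Its error is proportional to $\mu$, which is needed because the first-order terms cancel when $k=1$.

**Lemma 4.** *Let $p=P(A)$. Let $0\le h\le1_A$ satisfy $\int h(x,z)\,P_Z(dz)\le\kappa$ for $P_X$-almost every $x$, and put $\mu=b\,\mathbb E_Q[h]$. Then*
$$m(A)\le G(p)e^{-\mu}+\mu(5\kappa+4k/b).$$
*If $h=1_A$, then also $m(A)\ge G(p)e^{-\mu}-\mu(5\kappa+4k/b)$.*

*Proof.* Put $q=\mathbb E_Q[h]\le\kappa$. Using independent auxiliary randomness, mark each non-fixed index $i$ with probability $h(Y_i)$, and let $\xi_i$ indicate the mark. Let $E$ be the event that no intact pair lies in $A$ and no index is marked. Then $m(A)\le\Pr(E)$, with equality when $h=1_A$.

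Condition on $\sigma$. Let $\mathcal C$ be the set of indices in cycles of length at least three, and let $n=|\mathcal C|$. Apply (3) to $(\xi_i)_{i\in\mathcal C}$ with $N_i=\{\sigma^{-1}(i),i,\sigma(i)\}$. The indices $i,\sigma(i),\sigma^2(i)$ are distinct. Integrating first over $Z_{\sigma^2(i)}$ therefore gives $\mathbb E[\xi_i\xi_{\sigma(i)}]\le\kappa q$. The probability of no mark in $\mathcal C$ is thus within $3nq^2+2n\kappa q\le5\kappa\mu$ of $e^{-nq}$.

These marks are independent of the intact pairs. Including the marks in two-cycles costs at most $(b-n)q$, and so does replacing $e^{-nq}$ by $e^{-\mu}$. Hence
$$\big|\Pr(E\mid\sigma)-(1-p)^Fe^{-\mu}\big|\le5\kappa\mu+2(b-n)q.$$
By Section 2.2, $\mathbb E(b-n)=2k$. Averaging over $\sigma$ finishes the proof. ∎

**Proof of Theorem 2.** All constants depend only on $k$ and $a$. On $[0,a]$ we have $G\ge(1-a)^k$ by Jensen's inequality, and $|G'|\le k$. The function
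$$\psi(p)=\log\frac{G(p)}{1-p}$$
is therefore $L$-Lipschitz on $[0,a]$, with $L=k(1-a)^{-k}+(1-a)^{-1}$. Since $\psi(0)=0$, also $|\psi|\le L$. Put
$$B=\sup_{P(A)\le a}\frac{\psi(P(A))_+}{Q(A)}.$$

Suppose $p\le a$, $\mu\le2L$ and $\kappa\le(1+2L)/\sqrt b$. Then the error in Lemma 4 is at most $\frac12\zeta\mu\,G(p)e^{-\mu}$, where
$$\zeta=\frac{2(5+10L+4k)\,e^{2L}(1-a)^{-k}}{\sqrt b}.$$
Take $b$ large enough that $\zeta\le1/2$, $\zeta L\le1$ and $\sqrt b\ge2L$.

Given $A$ with $p=P(A)\le a$, split it into $A'=A\cap\{r>\sqrt b\}$ and $A''=A\setminus A'$. Write $p'=P(A')$, $q'=Q(A')$ and $q''=Q(A'')$. Since $P(A'')\le\sqrt b\,q''$,
$$\psi(p)\le\psi(p')+L\sqrt b\,q''.\tag{11}$$
For almost every $x$ we have $\int r(x,z)\,P_Z(dz)=1$. By Markov's inequality, the section of $A'$ at such an $x$ has $P_Z$-measure at most $1/\sqrt b$.

*Step 1: if $B\le(1-\zeta)b$, no set with $P(A)\le a$ is undersampled.* By (10) we may assume $\psi(p)>0$. Let $h_0=1_{A'}+(2L/\sqrt b)1_{A''}$. By (11),
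$$(1-\zeta)\,b\,\mathbb E_Q[h_0]\ge Bq'+L\sqrt b\,q''\ge\psi(p).$$
We can thus scale $h_0$ down to a function $h$ with $\mu=\psi(p)/(1-\zeta)\le2L$. It satisfies the hypothesis of Lemma 4 with $\kappa=(1+2L)/\sqrt b$. Hence
$$m(A)\le G(p)e^{-\mu}\big(1+\tfrac12\zeta\mu\big)\le G(p)e^{-(1-\zeta)\mu}=1-p.$$

*Step 2: if $B>(1+\zeta)b$, some set is undersampled.* Choose $A$ with $p\le a$ and $\psi(p)>(1+\zeta)b(q'+q'')$. Since $b\ge L\sqrt b$, (11) gives $\psi(p')>(1+\zeta)bq'$. In particular $\mu:=bq'<L$. Apply Lemma 4 to $A'$ with $h=1_{A'}$, and use $1-x/2\ge e^{-x}$ on $[0,1]$:
$$m(A')\ge G(p')e^{-\mu}\big(1-\tfrac12\zeta\mu\big)\ge G(p')e^{-(1+\zeta)\mu}>1-p'.$$

*Step 3: comparison of $B$ with $\beta$.* The function $G$ is a product of $k$ factors of the form (2), each with $n+1>b/k$. Each factor differs from $e^{-p}$ by at most $p^{n+1}/(n+1)!\le kp^2/b$. So $|G(p)-e^{-kp}|\le k^2p^2/b$, and on $[0,a]$,
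$$|\psi(p)-\phi_k(p)|\le C_0p^2/b,\qquad C_0=k^2(1-a)^{-k}.$$
For $k\ge2$ this gives $\beta(k+C_0/b)\le B\le\beta(k-C_0/b)$. For $k=1$ we use $\phi_1(p)\ge p^2/2$ and get
$$(1-2C_0/b)\,\beta(1)\le B\le(1+2C_0/b)\,\beta(1).$$

Now take $C$ sufficiently large. The hypothesis of part 1 then implies that of Step 2, and the hypothesis of part 2 implies that of Step 1. In part 2, the sets with $P(A)>a$ are covered by Lemma 3. Lemma 1 completes the proof. ∎

### A.4 Consistency proof

We first record some properties of
$$H(t)=\mathbb E_Q(r-t)_+=\max_A\big(P(A)-tQ(A)\big),\qquad t\ge0.$$
This function decreases continuously from $1$ to $0$. For $y\in(0,1)$, let
$$\tau(y)=\sup_A\frac{P(A)-y}{Q(A)}=\min\{t:H(t)\le y\}<\infty.$$
The number $\log\tau(y)$ is the approximate max-information of Dwork et al. (2015). By definition,
$$\frac1{Q(A)}\le\frac{\tau(y)}{y'-y}\qquad\text{whenever }P(A)\ge y'>y.\tag{12}$$

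Under (N), put $K=\log\mathbb E_Q[r^{-\gamma}]\ge0$. Hölder's inequality gives $P(A^c)\ge Q(A^c)^{1+1/\gamma}e^{-K/\gamma}$. If $P(A)>a>y$, then (12) gives $Q(A^c)\le e^{-(a-y)/\tau(y)}$. Combining the two,
$$\ell\le1+\frac1\gamma+\frac{K\,\tau(y)}{\gamma(a-y)},\qquad 0<y<a.\tag{13}$$

Finally, $p^2/(2q)=\sup_{t>0}2t(p-tq)$. Exchanging suprema shows that
$$W:=\sup_A\frac{P(A)^2}{2Q(A)}=2\sup_{t>0}tH(t).\tag{14}$$
Since $tQ(r>2t)\le H(t)=\int_t^\infty Q(r>s)\,ds$, the number $W$ is finite exactly when $\sup_tt^2Q(r>t)$ is.

**Proof of Theorem 1.** All the schemes have $\mathbb EF$ bounded by a constant $k\ge1$. We first show that finiteness of $I_b$ for all large $b$ implies consistency.

The lower bound of Lemma 2 tends to $I$ by dominated convergence. For the upper bound, $\log r\in L^1(P)$ gives $\omega_b:=P(r>\sqrt b)=o(1/\log b)$. Choose
$$\epsilon=\max\Big\{\sqrt{\omega_b\log b},\ \frac1{\log b}\Big\},\qquad\eta=\frac\epsilon{\log b}.$$
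Then $\epsilon\to0$ and $\epsilon\eta\ge\omega_b$. For large $b$, also $\epsilon^2\eta^2b/(6k)\ge b/(6k\log^6b)\ge\sqrt b$. Lemma 2 applies, and its error is $O(\epsilon)$. Hence $I_b\to I$.

If $J_b(T_b)\to I$, then (9) forces $\Gamma\to0$. The function $e^x-1-x$ is bounded away from zero outside each neighbourhood of $0$, and $\eta\to0$. Thus $u-c\to0$ in Lebesgue measure on $(0,1)$. This is the stated convergence of $T_b$.

It remains to decide finiteness. Take $a=1/2$. By (13), $\ell<\infty$ under (N).

*Derangements.* If $r$ is not essentially bounded, then $A=\{r>b\}$ satisfies $1-m(A)\le bQ(A)<P(A)$. So $I_b=\infty$ for every $b$. If instead $r\le R$, every set with $P(A)\le1/2$ satisfies
$$P(A^c)\ge e^{-2P(A)}\ge e^{-2RQ(A)}\ge Q(A^c)^{2R}.$$
Lemma 3 then gives finiteness for $b\ge3\max\{2R,\ell\}$.

*The uniform shuffle.* By (2), $G(p)\ge1-p+p^2/3$ for every $b\ge2$. By (10), any set with $P(A)^2>3bQ(A)$ is undersampled. So $W=\infty$ implies $I_b=\infty$ for every $b$. Conversely,
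$$\frac{p^2}2\le\phi_1(p)\le\frac{p^2}{2(1-p)}\tag{15}$$
gives $\beta(1)\le2W$. If $W<\infty$, Theorem 2 gives finiteness for large $b$.

*Two or more blocks.* For $\lambda\ge2\log2$, the convex function $\phi_\lambda$ is nonpositive on $[0,1/2]$. Hence $\beta(k-\delta)=0$ for large $b$, and Theorem 2 applies.

*The pinned shuffle.* Since $Y_b\sim P$, we always have $m(A)\le1-P(A)$. ∎

### A.5 Proof of the high-dimensional thresholds

**Proof of Theorem 3.** Write $S=\log r$, a sum of $d$ i.i.d. terms. Since $r_1$ is not constant, both $I$ and $D_2-I$ are positive multiples of $d$. The constant $K$ in (13) is $O(d)$.

*Step 1: an expansion of $\tau$.* This is a computation of the kind introduced by Strassen (1962). Let $\mathcal E$ be an independent standard exponential variable. With $S$ drawn under $P$,
$$H(t)=\mathbb E_P(1-t/r)_+=\Pr(S-\mathcal E>\log t).$$
Apply (5) at $x+\mathcal E/\sqrt{Vd}$, expand to first order in the shift, and average over $\mathcal E$. Uniformly in $x$,
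$$1-H\big(e^{I+x\sqrt{Vd}}\big)=\Phi(x)+\frac{\Phi'(x)}{\sqrt{Vd}}\Big(1+\frac{\mu_3}{6V}(1-x^2)\Big)+o(d^{-1/2}).$$
Solving $H(\tau(y))=y$, with $z=\Phi^{-1}(y)$, gives
$$\log\tau(y)=I-z\sqrt{Vd}+\frac{\mu_3}{6V}(z^2-1)-1+o(1),\tag{16}$$
uniformly for $y$ in compact subsets of $(0,1)$. In particular, for fixed $y<y'$,
$$d\,\tau(y')=o(\tau(y)),\qquad\tau\big(y+O(1/d)\big)\sim\tau(y).\tag{17}$$

*Step 2: reduction to $\beta$ and $\ell$.* The set $A=\{S>I/2\}$ has $P(A)\to1$ and $Q(A)\le e^{-I/2}$. For $2k\le b\le d$, (10) gives
$$m(A)\ge\Pr(F=0)-bQ(A)\ge3^{-k}-de^{-I/2}.$$
So $I_b=\infty$ throughout this range once $d$ is large.

For $b>d$ we have $\delta\le C(k-1)/d$ in Theorem 2, and $b\pm C\sqrt b=b(1+o(1))$ uniformly. The threshold statements will follow if, for some fixed $a$,
$$\ell=o(b_k^*),\qquad\beta(\lambda)\sim b_k^*\ \text{ uniformly for }|\lambda-k|\le C(k-1)/d.\tag{18}$$

*Step 3: the case $k=1$.* Take $a=1/2$. Let $R$ be the product probability measure $dR=e^{-D_2}r^2\,dQ$, and let $g(x)=(e^{-x}-e^{-2x})1_{\{x\ge0\}}$. Then
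$$tH(t)=e^{D_2}\,\mathbb E_R\big[g(S-\log t)\big].$$
The function $g$ is continuous, decays exponentially and has integral $1/2$. Bound it above and below by step functions on a grid of mesh $h$, with summable heights. Apply (4) under $R$, then let $h\to0$. Uniformly in $t$,
$$\sqrt{2\pi vd}\ \mathbb E_R\big[g(S-\log t)\big]=\tfrac12\exp\Big(-\frac{(\log t-\mathbb E_RS)^2}{2vd}\Big)+o(1).$$
By (14), $W\sim e^{D_2}/\sqrt{2\pi vd}=b_1^*$.

Fix $y'\in(0,1/2)$. By (12) and (16), sets with $P(A)\ge y'$ satisfy $1/Q(A)\le e^{I+O(\sqrt d)}=o(W)$. They are negligible in both $W$ and $\beta(1)$. On the remaining sets, (15) gives $1\le\beta(1)/W\le1/(1-y')$ for large $d$. As $y'$ is arbitrary, $\beta(1)\sim b_1^*$. Also $\ell\le e^{I+O(\sqrt d)}=o(b_1^*)$ by (13). This proves (18).

*Step 4: the case $k\ge2$.* Fix $a\in(p_k,1)$. The function $\phi_k$ is strictly convex and vanishes at $0$ and $p_k$. Hence
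$$c_k:=\phi_k'(p_k)=\frac1{1-p_k}-k>0.$$
By the implicit function theorem, $p_\lambda=p_k+O(1/d)$ in the range of (18). By (17), $\tau(p_\lambda)\sim\tau(p_k)$.

Fix $y'\in(p_k,a)$. By (12) and (17), sets with $P(A)\ge y'$ contribute $o(\tau(p_k))$ to both $\beta(\lambda)$ and $\tau(p_\lambda)$. For $p\le y'$ and large $d$, convexity gives
$$\phi_\lambda'(p_\lambda)\,(p-p_\lambda)_+\le\phi_\lambda(p)_+\le\phi_\lambda'(y')\,(p-p_\lambda)_+.$$
Consequently
$$c_k-o(1)\le\frac{\beta(\lambda)}{\tau(p_k)}\le\phi_k'(y')+o(1).$$
Letting $y'\downarrow p_k$ and using (16), we get $\beta(\lambda)\sim c_k\tau(p_k)\sim b_k^*$. Taking $y\in(p_k,a)$ in (13) and using (17) gives $\ell=o(b_k^*)$. This proves (18).

*Step 5: accuracy.* Suppose $b\ge(1+\alpha)b_k^*$, so that $I_b<\infty$, and suppose $x:=\log b-I\ge d^{2/3}$. Put $s=d^{-1/2}$. The cumulant generating function of $\log r_1$ under $P_1$ is finite near zero. Hence $\mathbb E_P[r^s]=O(e^{sI})$.

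Since $\log(1+u)\le u^s/s$ for $u\ge0$,
$$\mathbb E_P\log(1+kr/b)=O\big(\sqrt d\,e^{-x/\sqrt d}\big)=O\big(\sqrt d\,e^{-d^{1/6}}\big).$$
This controls the lower bound in Lemma 2.

For the upper bound take $\epsilon=\eta=(\log b)^{-2}$. Markov's inequality gives
$$P\Big(r>\frac{\epsilon^2\eta^2b}{6k}\Big)=O\big((\log b)^8e^{-x/\sqrt d}\big).$$
Because $d\le x^{3/2}$, we have $x/\sqrt d\ge x^{1/4}$ and $\log b=O(x^{3/2})$. The right side is therefore at most $\epsilon\eta$ for large $d$, uniformly in $b$. Lemma 2 gives $I_b\le I+O(1/\log b)$, which completes the proof. ∎
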